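\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Reliable communication over a black box with a fidelity guarantee:
a short proof for stationary finite-alphabet sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agarwal, Mitter and Sahai proved that a channel which reproduces a stationary
$\psi$-mixing source within distortion $D$, with probability tending to one,
supports reliable communication at all rates below the rate-distortion
function. We give a short proof from the definitions, using a greedy deletion,
the union bound and Markov's inequality. The setting is theirs: the alphabet is
finite, the distortion is additive and vanishes on the diagonal, and random
codes are permitted. The proof needs neither mixing nor ergodicity, so in this
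setting the theorem holds for every stationary source.
\end{abstract}

\section{Introduction}

Suppose that all we know about a channel is that it reproduces a source $X$
within distortion $D$ with probability tending to one. The main theorem of
Agarwal, Mitter and Sahai \cite[Theorem 1]{PartII} says that random codes then
achieve every rate below the operational rate-distortion function $R^P_X(D)$.
It assumes that $X$ is stationary and $\psi$-mixing on a finite alphabet, that
the distortion is additive and vanishes on the diagonal, and that $D>0$. Their
proof simulates $X$ so that most of its blocks are independent. It then applies
the theorem for i.i.d.\ sources \cite{Inverse,PartI} and the rate-distortion
theorem for stationary ergodic sources.

This paper proves the theorem by two elementary lemmas, without using any
earlier coding theorem. The result, Theorem~\ref{Main}, has the same conclusion,
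drops the mixing assumption, and allows $D=0$ and compound channels. In
particular, it gives the extension to stationary ergodic sources asked for in
\cite[Section 12]{PartII}.

The earlier argument closest to ours is the covering-packing duality of Agarwal
and Mitter \cite{Duality}. It too uses only operational definitions, but it
treats a source which is uniform on a type class and depends on permutation
symmetry. Here, symmetry is replaced by deleting the heavy distortion balls and
conditioning the source on what remains. The origins of the individual
ingredients are recorded in Section~\ref{Discussion}.

\section{Paper outline}

Section~\ref{Notation} fixes the definitions and Section~\ref{Idea} explains the
idea. The entire proof is in Sections~\ref{Channel}--\ref{Theorem}: a
channel-coding lemma, a source-coding lemma, and the theorem which combines them.
Section~\ref{Application} specializes to $\psi$-mixing sources and Markov chains.
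Section~\ref{Discussion} compares the proof with earlier work, and
Section~\ref{Future} lists some questions. Appendix~\ref{Exact}, which
Theorem~\ref{Main} does not use, shows that for ergodic sources the codewords can
be given exactly the distribution of the source.

\section{Notation and definitions}\label{Notation}

The following conventions, taken from \cite{PartII}, hold throughout. The source
and reproduction alphabets are one finite set $\mathbb X=\mathbb Y$. A source is
a sequence $X=(X_1,X_2,\ldots)$ of $\mathbb X$-valued random variables. We write
$X_i^j=(X_i,\ldots,X_j)$ and $X^n=X_1^n$, and $P_n$ for the distribution of
$X^n$. The distortion measure $d:\mathbb X\times\mathbb Y\to[0,\infty)$ satisfies
$d(a,a)=0$ for all $a$, and $d^n(x,y)\triangleq\sum_{i=1}^n d(x_i,y_i)$. Rates
are non-negative and logarithms are to base $2$.

Fix $D\ge 0$. The \emph{ball} with centre $y\in\mathbb Y^n$ is
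\[
\mathbb B(y)\triangleq\{x\in\mathbb X^n : d^n(x,y)\le nD\}.
\]
A word $y$ \emph{covers} $x$ if $x\in\mathbb B(y)$, and a set
$\mathbb C\subset\mathbb Y^n$ covers $x$ if one of its words does. Put
\begin{equation}\label{eps}
\epsilon_n(r)\triangleq
\min_{\mathbb C\subset\mathbb Y^n,\ |\mathbb C|\le 2^{\lfloor nr\rfloor}}
\Pr(\mathbb C\text{ does not cover }X^n).
\end{equation}
This is the least probability of excess distortion of a source code with rate $r$
and block-length $n$. The rate-distortion function under the probability of
excess distortion criterion is therefore
\begin{equation}\label{RP}
R^P_X(D)=\inf\{r\ge0 : \epsilon_n(r)\to0\text{ as }n\to\infty\}.
\end{equation}

A channel $c=\langle c^n\rangle_1^\infty$ is an arbitrary sequence of transition
probabilities $c^n(y|x)$ from $\mathbb X^n$ to $\mathbb Y^n$. A set $\mathbb A$
of channels \emph{directly communicates $X$ within distortion $D$} if there are
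numbers $\omega_n\to0$ such that, for every $c\in\mathbb A$ and every $n$,
\begin{equation}\label{direct}
\sum_{(x,y):\ x\notin\mathbb B(y)}P_n(x)\,c^n(y|x)\le\omega_n .
\end{equation}
The set $\mathbb A$ may consist of a single channel.

A channel code with rate $R$ and block-length $n$ assigns a codeword in
$\mathbb X^n$ to each of $2^{\lfloor nR\rfloor}$ messages, and decodes each
$y\in\mathbb Y^n$ to a message or to an error symbol. In a \emph{random code},
which is permitted as in \cite{PartII}, the encoder and decoder are drawn
jointly at random, and error probabilities are averaged over this draw. Rate $R$
is \emph{reliably achievable} over $\mathbb A$ if there are random codes of rate
$R$, one for every $n$, whose error probability tends to $0$ uniformly over the
messages and over $c\in\mathbb A$.

\section{Idea of the proof}\label{Idea}

Draw the codewords independently from a distribution $Q$, and decode $y$ to the
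codeword lying in $\mathbb B(y)$. Two properties of $Q$ make this work. If $Q$ is
at most a constant multiple of $P_n$, then by (\ref{direct}) the transmitted
codeword is likely to lie in the ball. If every ball has small $Q$-probability,
then the other codewords are unlikely to lie in it.

To find $Q$, delete heavy balls one at a time and condition $P_n$ on what
remains. Few balls are deleted, so their centres form a source code of low rate.
Below $R^P_X(D)$, such a code must fail with probability bounded away from zero.
The remaining set is exactly the set on which it fails, so the conditioning costs
only a constant factor. There is no need for the remaining set to have
probability near one, and this is why no law of large numbers is required.

\section{The main lemma: channel coding at one block-length}\label{Channel}

\begin{lemma}\label{Packing}
Let $X$ be any source. Fix $n$ and rates $R,r$ with $\epsilon_n(r)>0$. There is a
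random code with rate $R$ and block-length $n$ whose error probability, for every
message and every $c^n$ satisfying (\ref{direct}), is at most
\[
\frac{\omega_n+2^{\lfloor nR\rfloor-\lfloor nr\rfloor}}{\epsilon_n(r)} .
\]
\end{lemma}

\begin{proof}
Write $M=2^{\lfloor nR\rfloor}$, $K=2^{\lfloor nr\rfloor}$ and
$\epsilon=\epsilon_n(r)$.

Start with $\mathbb G=\mathbb X^n$. As long as some $y$ has
$P_n(\mathbb G\cap\mathbb B(y))>1/K$, replace $\mathbb G$ by
$\mathbb G\setminus\mathbb B(y)$. Each step removes probability more than $1/K$,
so the procedure stops after fewer than $K$ steps. The final $\mathbb G$ consists
of the words not covered by the chosen centres. By (\ref{eps}) and the stopping
rule,
\begin{equation}\label{G}
P_n(\mathbb G)\ge\epsilon,\qquad
P_n(\mathbb G\cap\mathbb B(y))\le 1/K\quad\text{for all }y.
\end{equation}
Hence $Q\triangleq P_n(\,\cdot\mid\mathbb G)$ satisfies
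$Q(x)\le P_n(x)/\epsilon$ for all $x$, and
$Q(\mathbb B(y))\le1/(K\epsilon)$ for all $y$.

Draw codewords $U_1,\ldots,U_M$ independently from $Q$. Decode $y$ to $m$ if $m$
is the only index with $U_m\in\mathbb B(y)$, and declare an error if there is no
such $m$. This code does not depend on the channel.

Let message $m$ be sent and let $Y$ be received. Since $Q\le P_n/\epsilon$,
(\ref{direct}) gives
\[
\Pr(U_m\notin\mathbb B(Y))
=\sum_{(x,y):\ x\notin\mathbb B(y)}Q(x)\,c^n(y|x)\le\frac{\omega_n}{\epsilon}.
\]
For $j\ne m$, the codeword $U_j$ is independent of $Y$, so
\[
\Pr(U_j\in\mathbb B(Y))=E\,[\,Q(\mathbb B(Y))\,]\le\frac1{K\epsilon}.
\]
By the union bound, the error probability is at most $(\omega_n+M/K)/\epsilon$.
\end{proof}

\section{$\liminf_n\epsilon_n(r)>0$ if $X$ is stationary and $r<R^P_X(D)$}
\label{Source}

For $r<R^P_X(D)$, definition (\ref{RP}) already keeps $\epsilon_n(r)$ away from
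zero along a subsequence. Stationarity extends this to all large block-lengths,
because a good code of one length can be repeated to give good codes of all
large lengths.

\begin{lemma}\label{Covering}
If $X$ is stationary and $0\le r<R^P_X(D)$, then
$\liminf_{n\to\infty}\epsilon_n(r)>0$.
\end{lemma}

\begin{proof}
Choose $\delta\in(0,1)$ and $s$ such that
\begin{equation}\label{slack}
r+\delta+2\delta\log|\mathbb X|<s<R^P_X(D).
\end{equation}
By (\ref{RP}), $\eta\triangleq\limsup_n\epsilon_n(s)$ is positive. We show that
$\epsilon_T(r)\ge\delta\eta$ for every $T\ge1/\delta$.

Fix such a $T$ and a set $\mathbb C\subset\mathbb Y^T$ attaining $\epsilon_T(r)$.
For $n\ge T/\delta$, cut $X^n$ into $k=\lfloor n/T\rfloor$ blocks of length $T$
and a tail of fewer than $T$ letters. Call a block \emph{bad} if $\mathbb C$ does
not cover it. Copy the bad blocks and the tail unchanged, and replace every other
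block by a word of $\mathbb C$ which covers it. Copied letters have zero
distortion, so the resulting word covers $X^n$.

Suppose that at most $\delta k$ blocks are bad. Then at most
$\delta kT+T\le2\delta n$ letters are copied, and the resulting word is
determined by
\begin{itemize}
\item the positions of the bad blocks: at most $2^k\le2^{\delta n}$ choices;
\item the words taken from $\mathbb C$: at most $2^{kTr}\le2^{nr}$ choices;
\item the copied letters: at most $|\mathbb X|^{2\delta n}$ choices.
\end{itemize}
By (\ref{slack}), for large $n$ at most $2^{\lfloor ns\rfloor}$ words arise in
this way. The set of these words covers $X^n$ whenever at most $\delta k$ blocks
are bad.

By stationarity, the expected number of bad blocks is $k\,\epsilon_T(r)$. For
large $n$, Markov's inequality thus gives
\[
\epsilon_n(s)\le\Pr(\text{more than $\delta k$ blocks are bad})
\le\epsilon_T(r)/\delta .
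\]
Taking the upper limit in $n$ yields $\epsilon_T(r)\ge\delta\eta$.
\end{proof}

\section{The theorem for stationary sources}\label{Theorem}

\begin{thm}\label{Main}
Let $X$ be a stationary source on a finite alphabet, let the distortion be
additive with $d(a,a)=0$ for all $a$, and let $D\ge0$. If a set $\mathbb A$ of
channels directly communicates $X$ within distortion $D$, then every rate
$R<R^P_X(D)$ is reliably achievable over $\mathbb A$ with random codes.
\end{thm}

\begin{proof}
Choose $r$ with $R<r<R^P_X(D)$. By Lemma~\ref{Covering}, there is $\gamma>0$ such
that $\epsilon_n(r)\ge\gamma$ for all large $n$. For these $n$,
Lemma~\ref{Packing} gives a random code of rate $R$ whose error probability, for
every message and every $c\in\mathbb A$, is at most
\[
\frac{\omega_n+2^{1-n(r-R)}}{\gamma}.
\]
This tends to $0$ as $n\to\infty$.
\end{proof}

\section{Application to $\psi$-mixing sources and Markov chains}
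\label{Application}

Take $X$ stationary and $\psi$-mixing, $D>0$ and $\mathbb A=\{c\}$. Then
Theorem~\ref{Main} is exactly \cite[Theorem 1]{PartII}.

The proof in \cite{PartII} also reaches the rates below $R^E_X(D)$, the
rate-distortion function under the expected distortion criterion. So does
Theorem~\ref{Main}. Indeed, a source code whose probability of excess distortion
is $\epsilon$ has expected distortion at most $D+\epsilon\max d$ per letter, and
hence $R^E_X(D)\le R^P_X(D)$.

Theorem~\ref{Main} applies as well to every stationary Markov chain of finite
order on $\mathbb X$. The irreducibility and aperiodicity assumed in
\cite[Section 10]{PartII} are not needed.

\section{Discussion}\label{Discussion}

The proof in \cite{PartII} uses a mixture decomposition derived from
$\psi$-mixing, a simulation procedure built on it, and the i.i.d.\ theorem of
\cite{PartI}, which rests on the method of types. To identify the resulting
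rate, it uses the rate-distortion theorem for stationary ergodic sources, a limit
formula for the rate-distortion function, and convexity and continuity in $D$.
Lemmas~\ref{Packing} and~\ref{Covering} replace all of these steps. They involve
no information measure, and the distortion level is never perturbed.

Several ingredients have precedents. Random coding with a decoder that looks for
the unique admissible codeword within distortion $D$ is from
\cite{Inverse,PartI}, where the admissible words are the typical ones. The
deletion in Lemma~\ref{Packing} is a threshold form of the greedy covering
algorithm; see, for example, \cite{Lovasz}. In the lossless problem, Han
\cite[proof of Theorem 4.3]{Han} conditions a source on its words of small
probability, and our $Q$ takes that form when the balls are single points.

The gap between coding at all large block-lengths and coding along a subsequence
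is familiar from work on source-channel separation \cite{VVS,Han}. Agarwal and
Mitter \cite{Duality} assume that the two corresponding rate-distortion functions
of their source are equal, and note that this has an operational proof for
additive distortion. Lemma~\ref{Covering} is that equality for stationary
sources, proved by a standard concatenation. The contribution here is
Lemma~\ref{Packing}, which holds for any source and makes so weak a source-coding
statement sufficient.

Our codewords have distribution $Q$, whereas those of \cite{PartII} have
distribution $P_n$. That property is not part of \cite[Theorem 1]{PartII}, but it
underlies the remarks on resource consumption and multi-user communication in
\cite[Section 11]{PartII}. Appendix~\ref{Exact} recovers it for stationary
ergodic sources. These include the stationary $\psi$-mixing ones \cite{Bradley}.

It cannot be recovered for all stationary sources. Let $X$ be identically zero
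with probability $1/2$ and a sequence of fair bits otherwise, with Hamming
distortion and $D<1/2$. Balls have exponentially small probability under fair
bits, so $R^P_X(D)>0$. Yet two independent codewords drawn from $P_n$ coincide
with probability at least $1/4$, which rules out reliable decoding.

\section{Future research directions}\label{Future}

\begin{itemize}
\item Lemma~\ref{Covering} copies bad blocks exactly, which uses the finite
alphabet. It would be useful to find an equally simple substitute for continuous
alphabets and unbounded distortion measures.
\item Only point-to-point communication is treated here. In a network,
conditioning one user's input can change the channels seen by the others. One
may ask how far the multi-user theorems of \cite{PartI} extend to stationary
sources which are not ergodic.
\end{itemize}

\appendix

\section{Codewords with exactly the distribution of an ergodic source}
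\label{Exact}

For ergodic sources, Lemma~\ref{Covering} improves to a strong converse. Strong
converses for such sources are due to Kieffer \cite{Kieffer}. We include a direct
proof, which uses variable-length codes that always meet the distortion level, as
in \cite{OS}, and the usual averaging over block offsets. The only result quoted
is the ergodic theorem: if $X$ is stationary and ergodic and
$\ell:\mathbb X^T\to\mathbb R$, then
$n^{-1}\sum_{i=0}^{n-T}\ell(X_{i+1}^{i+T})\to E\,\ell(X^T)$ in probability.

\begin{lemma}\label{Strong}
If $X$ is stationary and ergodic and $0\le r<R^P_X(D)$, then $\epsilon_n(r)\to1$.
\end{lemma}

\begin{proof}
Write $\rho=R^P_X(D)$ and $b=\lceil\log|\mathbb X|\rceil$, so that $\rho\le b$.
Fix $s>\rho$ and $T\ge1$, and let $\mathbb C$ and $\mathbb C'$ attain
$\epsilon_T(r)$ and $\epsilon_T(s)$. Describe $x\in\mathbb X^T$ by the first of
the following which is available, preceded by two bits naming the case:
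\begin{itemize}
\item the index of a word of $\mathbb C$ covering $x$, in $\lfloor Tr\rfloor$
bits;
\item the index of a word of $\mathbb C'$ covering $x$, in $\lfloor Ts\rfloor$
bits;
\item $x$ itself, in $Tb$ bits.
\end{itemize}
These descriptions form a prefix-free set, and each determines a word covering
$x$. Their length $\ell(x)$ satisfies
\begin{equation}\label{length}
\alpha\triangleq\frac{E\,\ell(X^T)}{T}
\le\frac2T+r+(s-r)\,\epsilon_T(r)+b\,\epsilon_T(s).
\end{equation}

We claim that $\rho\le\alpha$. For $n\ge2T$, put
$S_n=\sum_{i=0}^{n-T}\ell(X_{i+1}^{i+T})$. Some residue class of $i$ modulo $T$
contributes at most $S_n/T$ to this sum. Its blocks are disjoint and omit fewer
than $2T$ letters of $X^n$. Write down the residue, the omitted letters, and the
descriptions of these blocks. This takes at most $T+2Tb+S_n/T$ bits and, for
given $n$, determines a word covering $X^n$.

Let $\alpha'>\alpha$. By the ergodic theorem, the string just constructed is
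shorter than $\lfloor n\alpha'\rfloor$ with probability tending to one. Fewer
than $2^{\lfloor n\alpha'\rfloor}$ binary strings are that short, so
$\epsilon_n(\alpha')\to0$. This proves the claim.

Now let $T\to\infty$ in (\ref{length}). Since $s>\rho$, we have
$\epsilon_T(s)\to0$, and therefore
$\liminf_T\epsilon_T(r)\ge(\rho-r)/(s-r)$. Letting $s$ decrease to $\rho$
completes the proof.
\end{proof}

\begin{thm}
Under the assumptions of Theorem~\ref{Main}, suppose also that $X$ is ergodic.
Then every rate $R<R^P_X(D)$ is reliably achievable over $\mathbb A$ by random
codes whose codewords are independent, each with distribution $P_n$.
\end{thm}

\begin{proof}
Choose $r$ with $R<r<R^P_X(D)$, and take $M$, $K$ and $\mathbb G$ as in the proof
of Lemma~\ref{Packing}. Draw $U_1,\ldots,U_M$ independently from $P_n$. Decode
$y$ to $m$ if $m$ is the only index with $U_m\in\mathbb G\cap\mathbb B(y)$, and
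declare an error if there is no such $m$. By (\ref{direct}), (\ref{G}) and the
union bound, the error probability for every message and every $c\in\mathbb A$ is
at most
\[
\omega_n+(1-\epsilon_n(r))+M/K .
\]
This tends to $0$ by Lemma~\ref{Strong}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{PartII}
M. Agarwal, S. Mitter, and A. Sahai,
\emph{Layered black-box, behavioral interconnection perspective and applications
to problems in communications, Part II: stationary sources satisfying
$\psi$-mixing criterion},
Commun. Inf. Syst. \textbf{17} (2017), no.~4. arXiv:1703.05348.

\bibitem{PartI}
M. Agarwal, S. Mitter, and A. Sahai,
\emph{Layered black-box, behavioral interconnection perspective and applications
to problems in communications, Part I: i.i.d.\ sources},
Commun. Inf. Syst. \textbf{17} (2017), no.~4, 193--217. arXiv:1703.05346.

\bibitem{Inverse}
M. Agarwal, A. Sahai, and S. Mitter,
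\emph{Coding into a source: a direct inverse rate-distortion theorem},
arXiv:cs/0610142 (2006).

\bibitem{Duality}
M. Agarwal and S. Mitter,
\emph{A randomized covering-packing duality between source-coding and
channel-coding}, arXiv:1505.06130 (2015).

\bibitem{Lovasz}
L. Lov\'asz,
\emph{On the ratio of optimal integral and fractional covers},
Discrete Math. \textbf{13} (1975), 383--390.

\bibitem{Han}
T. S. Han,
\emph{Joint source-channel coding revisited: information-spectrum approach},
arXiv:0712.2959 (2007).

\bibitem{VVS}
S. Vembu, S. Verd\'u, and Y. Steinberg,
\emph{The source-channel separation theorem revisited},
IEEE Trans. Inform. Theory \textbf{41} (1995), no.~1, 44--54.

\bibitem{Bradley}
R. C. Bradley,
\emph{Basic properties of strong mixing conditions. A survey and some open
questions}, Probab. Surv. \textbf{2} (2005), 107--144.

\bibitem{Kieffer}
J. C. Kieffer,
\emph{Strong converses in source coding relative to a fidelity criterion},
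IEEE Trans. Inform. Theory \textbf{37} (1991), no.~2, 257--262.

\bibitem{OS}
D. S. Ornstein and P. C. Shields,
\emph{Universal almost sure data compression},
Ann. Probab. \textbf{18} (1990), no.~2, 441--452.

\end{thebibliography}

\end{document}
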